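# Lower bounds for two high-accuracy Nyström schemes on incoherent low-rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-accuracy Nyström (HAN) schemes of Xia sample a few columns at a time and refine the selection by alternating row and column pivoting. The decay of their error was left open. We show that low rank and incoherence do not guarantee fast convergence of the basic scheme HAN-B, or of the aggressive scheme HAN-A with its prescribed output. We assume that pivots come from pivoted QR, started afresh in each call, with or without strong rank-revealing exchanges, and truncated at an absolute tolerance $\tau$. For every fixed stepsize and all small $\tau>0$, we construct for each scheme arbitrarily large $m\times n$ matrices of rank $r=O(\log^2(1/\tau))$. On these, with probability at least $1-Sr/n$, the relative error stays at least $1/2$ throughout the first $S$ samples. The coherence is bounded for HAN-B and is $O(r)$ for HAN-A. The plain Nyström method recovers the same matrices exactly from $O(r\log r)$ samples with high probability. Without truncation, HAN-B can still stagnate for any prescribed number of steps on nearly low-rank matrices. The examples are algebraic and are not derived from a kernel in a fixed dimension.

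**Key words.** high-accuracy Nyström method, alternating direction pivoting, progressive sampling, coherence, lower bound

**AMS subject classifications.** 15A23, 65F55, 68W20

## 1. Introduction

The Nyström method [12] approximates an $m\times n$ matrix $A$ from uniformly sampled row and column index sets $\mathcal I$ and $\mathcal J$:
$$A\approx A_{:,\mathcal J}A_{\mathcal I,\mathcal J}^{+}A_{\mathcal I,:}.\tag{1.1}$$
For $A$ of rank $r$, the number of samples it needs is controlled by the *coherence*
$$\mu(A)=\max\Big\{\frac mr\max_i\|AA^+e_i\|_2^2,\ \frac nr\max_j\|A^+Ae_j\|_2^2\Big\}.$$
With $O(\mu(A)\,r\log r)$ samples, (1.1) is exact with high probability. See [11], and [2] for nonsymmetric and perturbed matrices.

A popular way to improve a random selection is to pivot alternately on the selected columns and the selected rows [9, 10]. Xia [13] combined this with progressive sampling, in which $b$ new random columns are drawn before each sweep. His schemes HAN-B and HAN-A reach errors near machine precision in experiments, often with very few samples. He asks for a statistical or deterministic analysis of the decay of the error.

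The closest positive result is due to Cortinovis and Ying [4]. They bound the error after one iteration of a related method, for factors whose columns are incoherent or sparse. The standard negative examples hide an isolated entry in a row and a column that sampling is unlikely to meet; see [4, Example 4] and [8]. Such matrices have maximal coherence and also defeat (1.1). They leave open the natural expectation that refinement works at least whenever uniform sampling does.

This work shows that the expectation is false. We implement the pivoting by pivoted QR, optionally followed by strong rank-revealing exchanges, with an absolute truncation tolerance $\tau$ (Section 2.1). For a fixed stepsize $b$, we prove the following in exact arithmetic.

1. For small $\tau>0$, HAN-B can need $\Omega(n/r)$ samples to bring the relative error below $1/2$ on matrices of rank $r=O(\log^2(1/\tau))$ and bounded coherence. This holds for all three of its output forms (Theorem 3.3).
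2. With $\tau=0$, its error can stay at least $1/2$ for any prescribed number of steps. The matrices are within $\delta$ of matrices of rank $O(\log^2(1/\delta))$ and bounded coherence (Theorem 3.4).
3. For $0<\tau\le0.1$, HAN-A with its prescribed output can also need $\Omega(n/r)$ samples, on matrices of rank $r=O(\log^2(1/\tau))$ and coherence $O(r)$ (Theorem 3.6).

On the matrices in items 1 and 3, formula (1.1) is exact with high probability after $O(r\log r)$ samples. Refinement thus raises the number of entry evaluations from $O((m+n)r\log r)$ to $\Omega(mn/r)$, which is within a factor $O(r)$ of forming the whole matrix.

In these examples the random samples contain everything needed, but the schemes replace them by other columns. For HAN-B, we use the known fact that greedy pivoting need not maximize volume [3]. We arrange for a loss of volume in every sweep, so that each newly found direction is carried away into a negligible part of the matrix. For HAN-A, the subset update builds an ill-conditioned skeleton by the classical mechanism of Kahan [6].

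Section 2 fixes the pivoting rules and gives a construction shared by all the examples. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2. Pivoting rules and a family of incoherent matrices

### 2.1. Skinny rank-revealing factorizations and the HAN schemes

The HAN schemes call a skinny rank-revealing (SRR) factorization, which receives a submatrix but no previous pivots. Its implementation is not fixed in [13]. We use pivoted QR [1] followed by exchanges of the type in [5].

Let $v_i$ be the rows of a matrix $Y$. Write $\rho(v,Q)$ for the Euclidean distance from $v$ to $\operatorname{span}\{v_q:q\in Q\}$. Fix $\tau\ge0$ and $c\ge1$. Starting from $Q=\varnothing$, apply the first applicable rule below until none applies. Ties are broken arbitrarily.

- *Append.* If $\max_i\rho(v_i,Q)>\tau$, add a maximizing index to $Q$.
- *Delete.* If $\rho(v_q,Q\setminus q)\le\tau$ for some $q\in Q$, remove one such $q$.
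- *Exchange.* If $\max_i\rho(v_i,Q\setminus q)>c\,\rho(v_q,Q\setminus q)$ for some $q\in Q$, replace one such $q$ by a maximizing index.

The process terminates. For $\tau>0$, the volume of the selected vectors divided by $\tau^{|Q|}$ increases under Append and Exchange and does not decrease under Delete. For $\tau=0$, Delete never applies and Exchange increases the volume.

The result is $Y\approx UY_{Q,:}$ with $U=YY_{Q,:}^+$. Every residual row has norm at most $\tau$, and $\|U\|_{\max}\le c$. No exchange increases the volume by more than a factor $c$, which is the strong rank-revealing condition of [5]. All lemmas and theorems below also hold if only Append is used.

We will repeatedly use the following property.

> **(P)** An index enters $Q$ only if its vector is a farthest one from the span of the other members, at a distance greater than $\tau$.

**Lemma 2.1.** *Let $T$ be an index set with $\rho(v_p,T\setminus p)>\tau$ for all $p\in T$. Suppose that, for some $\lambda<1$,*
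$$\rho(v_i,P)\le\lambda\max_{p\in T}\rho(v_p,P)\qquad\text{for all } i\notin T,\ P\subseteq T.\tag{2.1}$$
*Then the SRR factorization selects $T$. In particular, (2.1) holds for $v_i$ if it is a combination of the $v_p$, $p\in T$, with coefficients of $1$-norm at most $\lambda$.*

*Proof.* By (P) and (2.1), only members of $T$ enter. Append applies as long as one of them is missing. The last assertion holds because $\rho(\cdot,P)$ is a seminorm. ∎

We now recall Algorithms 3.1–3.3 of [13]. Initially $\mathcal J=\varnothing$. In each step, a set $\widehat{\mathcal J}$ of $b$ indices is sampled uniformly from outside $\mathcal J$. An SRR factorization of $A_{:,\widetilde{\mathcal J}}$, where $\widetilde{\mathcal J}=\mathcal J\cup\widehat{\mathcal J}$, gives a row set $\mathcal I$ and a matrix $U$. The two schemes then continue differently.

- **HAN-B** replaces $\mathcal J$ by the set that an SRR factorization selects among the columns of $A_{\mathcal I,:}$. With $V^T=A_{\mathcal I,\mathcal J}^+A_{\mathcal I,:}$, its output is $UA_{\mathcal I,:}$, $A_{:,\mathcal J}V^T$, or $UA_{\mathcal I,\mathcal J}V^T$.
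- **HAN-A** works implicitly with the residual $\Delta=A-A_{:,\mathcal J}V^T$, initially equal to $A$. Let $Z$ consist of the rows of $\Delta$ whose indices are in $\mathcal I$ but not in the previous $\mathcal I$. An SRR factorization selects columns $\mathcal K$ of $Z$. These are added to $\mathcal J$, and $V$ is updated so that
$$\Delta\leftarrow\Delta-\Delta_{:,\mathcal K}Z_{:,\mathcal K}^+Z.\tag{2.2}$$
The output prescribed in [13] is $UA_{\mathcal I,:}$.

Each of these outputs has the form $XA_{\mathcal I,:}$. Our bounds hold at all steps simultaneously, so the stopping criterion plays no role.

### 2.2. Lifting a small matrix to an incoherent one

Let $B$ be an $N\times K$ matrix with $3\le K\le N$ such that $(e_1\ \ B)$ has rank $N$. We call its first row the *gate*.

Choose a prime $\kappa\in[bK,2bK]$ and put $M=b\kappa$. Identify $\{1,\dots,M\}$ with $\{1,\dots,b\}\times\mathbb Z_\kappa$. Each of the $\kappa^2\ge MK$ pairs $(s,t)\in\mathbb Z_\kappa^2$ defines a line $\{(i,s+it):1\le i\le b\}$. Let $H\in\mathbb R^{M\times MK}$ have as columns $1/b$ times the indicator vectors of the lines of $MK$ distinct pairs. This is the superimposed code construction of [7]. Two columns of $H$ share at most one nonzero position, and
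$$\|H\|_2^2\le\|H\|_1\|H\|_\infty\le\kappa/b\le2K.$$

Put $\mathbf B=I_M\otimes B$ and $\mathbf E=I_M\otimes e_1$. We call the diagonal blocks of $\mathbf B$ the *copies* of $B$. Let $0<\theta,\eta\le1$ with $\eta\|B\|_2\le1$, and let $\nu\ge\|B\|_2^2/\theta^2$ be a positive integer. Form a matrix with the following columns.

| Kind | Columns of | Multiplicity of each |
|---|---|---|
| decoy | $\mathbf B$ | $1$ |
| pure | $\theta\mathbf E$ | $8K\nu$ |
| mixed | $\theta(\mathbf EH+\eta\mathbf B)$ | $\nu$ |

Then repeat each row $\nu$ times. The result $A$ is the *lift* of $B$. Its rank and sizes satisfy
$$r=MN,\qquad m=r\nu,\qquad n=MK(1+9\nu),\qquad m\le n\le10m.$$
Two repetitions of a row are never selected together, so we identify them when discussing pivoting.

**Lemma 2.2.** *Put $\mu=20/(\theta\eta)^2$. The lift has the following properties.*

1. *$\mu(A)\le\mu$.*
2. *Sample $S$ rows and $S$ columns independently and uniformly. With probability at least $1-3re^{-S/(10r)}$, formula (1.1) is exact. On the same event, row pivoting on any column set containing the sampled columns gives $\|A-UA_{\mathcal I,:}\|_{\max}\le\sqrt\mu\,\tau$.*
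3. *If $\tilde A=XA_{\mathcal I,:}$ and some pure column of $A-\tilde A$ has norm at least $\theta\sqrt{\nu/2}$, then $\|A-\tilde A\|_2\ge\frac12\|A\|_2$.*
4. *Suppose a scheme keeps only decoys in $\mathcal J$ until a decoy is sampled. Then a decoy occurs among its first $S$ samples with probability at most $Sr/n$.*

*Proof.* The range of $A$ consists of all vectors that are constant on repeated rows, so $\|AA^+e_i\|_2^2=1/\nu=r/m$. Every column is a combination of distinct pure and mixed columns with coefficients of squared $2$-norm at most $2/(\theta\eta)^2$. Spreading these coefficients over the repetitions gives
$$\|A^+Ae_j\|_2^2=\min\{\|w\|_2^2:Aw=Ae_j\}\le\frac{2}{(\theta\eta)^2\nu}.$$
Since $n/r\le10\nu$, item 1 follows.

There are $r$ distinct rows and at most $2r$ distinct pure or mixed columns. A sample hits a given one with probability at least $1/(10r)$. If all are hit, then $A_{\mathcal I,\mathcal J}$ has rank $r$ and (1.1) is exact. Row pivoting leaves residual rows of norm at most $\tau$ on the sampled columns, so the coefficient bound above completes item 2.

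Next,
$$\|A\|_2^2\le\nu\big(\|B\|_2^2+8K\nu\theta^2+\nu\theta^2(\sqrt{2K}+1)^2\big)\le16K\nu^2\theta^2.\tag{2.3}$$
The error column in item 3 is repeated $8K\nu$ times. Hence $\|A-\tilde A\|_2^2\ge4K\nu^2\theta^2$, which proves item 3.

Finally, while $\mathcal J$ contains only decoys, each sample is a decoy with probability at most $MK/n\le r/n$. A union bound gives item 4. ∎

The mixed columns make $A$ incoherent. The next lemma will show that their effect on row pivoting is absorbed by the gates.

Suppose $\mathcal J$ contains only decoys and $\widehat{\mathcal J}$ contains none. Replace any $t$ repetitions of a column in $\widehat{\mathcal J}$ by that column times $\sqrt t$. This preserves the inner products of the rows, and hence the SRR factorization. With $b'\le b$ sampled columns remaining, row $i$ of $A_{:,\widetilde{\mathcal J}}$ is
$$v_i=(x_i,z_i),\qquad x_i=A_{i,\mathcal J},\qquad z_i=\theta(h_i+\eta y_i)\in\mathbb R^{b'}.\tag{2.4}$$
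Here $h_i$ comes from $\mathbf E$ and $\mathbf EH$. It vanishes unless $i$ is a gate, and $\|h_i\|_2\le\sqrt b$. The vector $y_i$ comes from $\mathbf B$. Its squared norm is the sum of squares of the entries of row $i$ of $\mathbf B$ over a list of at most $b$ columns. The list is the same for all $i$.

**Lemma 2.3.** *For every $w\in\mathbb R^{b'}$, we have $\max_g|h_g^Tw|\ge b^{-3/2}\|w\|_2$, where $g$ ranges over the gates. Equivalently, the convex hull of the vectors $\pm h_g$ contains the ball of radius $b^{-3/2}$.*

*Proof.* Let $\omega$ be the maximum. Let $w_j'$ be $w_j$ times the square root of the number of times column $j$ was sampled. A mixed column has $b$ gates on its line, and each of the at most $b-1$ other columns uses at most one of them. One of these gates is therefore used by no other column, which gives $|w'_j|\le b\omega$. For a pure column, its gate then gives $|w_j'|\le\omega+(b-1)\omega$. Thus $\|w\|_2\le b^{3/2}\omega$. ∎

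## 3. Lower bounds for the HAN schemes

### 3.1. Loss of volume in alternating direction pivoting

We start with a small calculation. Let
$$G=\begin{pmatrix}3/4&3/4\\3/5&-3/5\end{pmatrix},\qquad 0.98\le\gamma<1.$$
The rows of $G$ are orthogonal, with squared norms $9/8$ and $0.72$. Its columns have norm $\sqrt{0.9225}<0.99\gamma$.

Among the rows of $I$ and $G$, Append first takes the first row of $G$. The rows of $I$ are then at squared distance $1/2$, so it takes the second row of $G$. Although $|\det G|=0.9$, no exchange occurs, because $\|G^{-1}\|_{\max}=5/6$. Among the columns of $G$ and $\gamma I$, it takes those of $\gamma I$. One sweep thus moves the pivot block from $I$ to $\gamma I$, even when $c=1$.

We chain this step in the $(2L+5)\times(2L+4)$ matrix
$$B=\begin{pmatrix}
(4\theta\ \ 2\theta)&&&&&\\
d_0I&&&&&\\
d_0G&d_1I&&&&\\
&\ddots&\ddots&&&\\
&&d_{L-1}G&d_LI&&\\
&&&d_L(\tfrac34\ \ \tfrac34)&d_L&\\
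&&&&1&1.1
\end{pmatrix},\tag{3.1}$$
where $d_0=0.1$ and $d_l=\gamma^{l-1}$ for $1\le l\le L$. The block rows are the gate, $R_0,\dots,R_{L+1}$, and the *sink row*. The block columns are $C_0,\dots,C_{L+1}$ and the *sink column*. The sets $R_l$ and $C_l$ have two indices for $l\le L$ and one for $l=L+1$. Removing the gate leaves a nonsingular block triangular matrix, so $(e_1\ \ B)$ is nonsingular. Also $\|B\|_2\le3$ for small $\theta$.

In Sections 3.1–3.3, $\theta>0$ is a sufficiently small constant depending only on $b$, and $\eta=\theta$. For $0<\tau\le\theta^2$, take
$$L=1+\left\lceil\frac{\log(1.25\tau)}{\log0.98}\right\rceil,\qquad\gamma=(1.25\tau)^{1/(L-1)}.$$
Then $0.98\le\gamma<1$, $L\ge3$, and
$$\tau=0.8\,d_L,\qquad d_L\le0.1.\tag{3.2}$$
Let $A$ be the lift of (3.1).

The intended behavior is as follows. A sample causes a gate to be selected, and the gate trades the sample for a column of $C_0$. Once both columns of $C_0$ are present, they move down the chain at one level per step and disappear at the sink.

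### 3.2. Stagnation of the basic scheme

We call a set $\mathcal J$ of decoys *regular* if, in each copy, it consists of

- the sets $C_l$ for $l\in\Lambda$, where $\Lambda\subseteq\{0,\dots,L+1\}$ contains no two consecutive integers;
- possibly the sink column;
- if $0\notin\Lambda$, possibly the first column of $C_0$, in which case the copy is *waiting*.

The set $\Lambda$ may depend on the copy. Given a regular $\mathcal J$, define the set $T$ of *target rows* by taking from each copy

- $R_{l+1}$ for every $l\in\Lambda$ with $l\le L$;
- the sink row, if $\mathcal J$ contains $C_{L+1}$ or the sink column;
- the first row of $R_0$, if the copy is waiting.

**Lemma 3.1.** *If $\mathcal J$ is regular and $\widehat{\mathcal J}$ contains no decoy, then row pivoting selects $\mathcal I=T\cup\Gamma$, where $\Gamma$ consists of at most $b$ gates.*

*Proof.* We use the notation (2.4). Constants in $O(\cdot)$ depend only on $b$.

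*Step 1: the rows restricted to $\mathcal J$.* Since $\Lambda$ has no consecutive elements, the vectors $x_p$, $p\in T$, are mutually orthogonal. Their norms exceed $0.84d_L=1.05\tau$.

Call a target *basic* if $x_p$ is supported on the set $C_0$ of its copy. Basic targets have $\|x_p\|_2\ge0.08$. For every gate $g$, the vector $x_g$ has norm $O(\theta)$ and lies in the span of the $x_p$ of the basic targets.

We claim that, for every $P\subseteq T$ and every row $i$ that is neither a target nor a gate,
$$\operatorname{dist}\big(x_i,\operatorname{span}\{x_p:p\in P\}\big)\le0.95\,D_P,\qquad D_P=\max\big(\{\tau\}\cup\{\|x_p\|_2:p\in T\setminus P\}\big).\tag{3.3}$$
We have $x_i\ne0$ only if $i\in R_l$ with $l\in\Lambda$, or if $i\in R_1$ in a waiting copy. For $i\in R_l$ with $l\in\Lambda$, the part of $x_i$ on $C_l$ is $d_l$ times a coordinate vector. Its squared distance from the span is bounded as follows.

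- If $l\le L$ and the first row of $R_{l+1}$ is not in $P$, it is at most $d_l^2\le\frac89D_P^2$.
- If $l\le L$ and $P\cap R_{l+1}$ is just the first row, it is $d_l^2/2\le0.79D_P^2$. Here we compare with the second row if $l<L$, and with $\tau$ if $l=L$.
- If $l<L$ and $R_{l+1}\subseteq P$, it is zero.
- If $l=L+1$ and the sink row is not in $P$, it is at most $d_L^2\le0.01D_P^2$.
- If $l=L+1$ and the sink row is in $P$, it is at most $\frac{1.21}{2.21}d_L^2\le0.86\tau^2$.

In a waiting copy, a row of $R_1$ also has an entry of size at most $0.75d_0$ on $C_0$. This entry contributes only if the first row of $R_0$ is outside $P$, and then $D_P\ge d_0$. If it is the only contribution, (3.3) follows. Otherwise a row of $R_2$ belongs to $T\setminus P$, so $D_P^2\ge0.72$ and the entry adds less than $0.01D_P^2$. Since $\frac89+0.01<0.95^2$, the claim is proved.

*Step 2: removing the samples from the targets.* Define
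$$W=\sum_{p\in T}\frac{z_px_p^T}{\|x_p\|_2^2},\qquad z_i'=z_i-Wx_i.$$
Every entry in a target row $p$ of $\mathbf B$ has size at most $12\|x_p\|_2$. Every column of $\mathbf B$ has at most four nonzero entries. Therefore
$$\|W\|_2^2\le\sum_{p\in T}\frac{\|z_p\|_2^2}{\|x_p\|_2^2}\le576\,b\,\theta^4.$$
Since $\|x_i\|_2\le1.5$ for all rows, we obtain
$$z_p'=0\quad(p\in T),\qquad z_i'=\theta h_i+O(\theta^2)\quad\text{for all }i.$$
Let $\rho'(v_i,Q)$ be the distance computed after applying the map $(x,z)\mapsto(x,z-Wx)$ to all rows. This map changes lengths by a factor $1+O(\theta^2)$, so $\rho'=(1+O(\theta^2))\rho$.

*Step 3: the Append phase.* Call $Q=P\cup\Gamma$ *admissible* if $P\subseteq T$, $\Gamma$ consists of gates, and either $\Gamma=\varnothing$ or $P$ contains all basic targets. The transformed vectors of such a set span
$$\operatorname{span}\{x_p:p\in P\}\oplus\operatorname{span}\{z'_g:g\in\Gamma\}.$$
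A missing target $p$ has $\rho'(v_p,Q)=\|x_p\|_2>1.05\tau$. If the $z_g'$, $g\in\Gamma$, do not span $\mathbb R^{b'}$, apply Lemma 2.3 to a unit vector orthogonal to them. It shows that some gate has transformed distance at least
$$\zeta=\tfrac12\theta b^{-3/2}>2\tau.$$

Let $D$ be the maximum of $\tau$ and the transformed distances of all targets and gates. For any other row $i$, the distance of $z_i'$ from $\operatorname{span}\{z_g':g\in\Gamma\}$ is zero if this span is $\mathbb R^{b'}$. Otherwise it is $O(\theta^2)=O(\theta)D$. Together with (3.3), this gives
$$\rho'(v_i,Q)\le0.96\,D.\tag{3.4}$$
Such a row is not appended. A gate has norm $O(\theta)$, so it is not appended while a basic target is missing.

Thus $Q$ stays admissible, and the phase ends with $P=T$ and with the $z_g'$, $g\in\Gamma$, spanning $\mathbb R^{b'}$. Each gate had transformed distance at least $\zeta/2$ when it was appended. Hence
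$$Q=T\cup\Gamma,\qquad|\Gamma|=b',\qquad\big|\det(z_g')_{g\in\Gamma}\big|\ge(\zeta/2)^{b'}.\tag{3.5}$$

*Step 4: deletions and exchanges.* All sets satisfying (3.5) span the same space, namely $\operatorname{span}\{x_p:p\in T\}\oplus\mathbb R^{b'}$. Every row is within $\tau$ of this space. The volume of such a set is $\prod_{p\in T}\|x_p\|_2$ times the absolute determinant in (3.5). An exchange of a gate for a gate therefore preserves (3.5). It remains to exclude all other moves.

The orthogonal projection of $v=(x,z)$ onto this space is $\sum_{q\in Q}\alpha_qv_q$, where
$$\sum_{g\in\Gamma}\alpha_gz_g'=z-Wx,\qquad\alpha_p=\frac{x_p^T\big(x-\sum_{g\in\Gamma}\alpha_gx_g\big)}{\|x_p\|_2^2}\quad(p\in T).$$
Since $\|z'_g\|_2=O(\theta)$, Cramer's rule and (3.5) give $\alpha_g=O(\|z-Wx\|_2/\theta)$.

Let $q\in Q$ be a gate or a basic target. The functional $v\mapsto\alpha_q$ has norm $O(1/\theta)$, and this norm equals $1/\rho(v_q,Q\setminus q)$. As $\tau\le\theta^2$, Delete does not apply to $q$. Moreover, for $v=v_i$ with $i\notin Q$,
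$$\frac{\rho(v_i,Q\setminus q)^2}{\rho(v_q,Q\setminus q)^2}=\alpha_q^2+\frac{\rho(v_i,Q)^2}{\rho(v_q,Q\setminus q)^2}=\alpha_q^2+O(\theta^2).$$

The coefficients $\alpha_g$ are $O(1)$ if $i$ is a gate and $O(\theta)$ otherwise. So a gate can be replaced only by a gate. For a basic target $p$, we get $|\alpha_p|\le0.95+O(\theta)$. This follows from (3.3) with $P=T\setminus p$, or from $\|x_i\|_2=O(\theta)$ when $i$ is a gate. So $p$ is not replaced.

For any other target $q$, the set $Q\setminus q$ is admissible and has $D=\|x_q\|_2>1.05\tau$. All gates lie in its span. By (3.4), neither Delete nor Exchange applies to $q$. ∎

Column pivoting now discards all the samples and advances each pair by one level.

**Lemma 3.2.** *Let $\mathcal J$ be regular and $\mathcal I=T\cup\Gamma$, with $\Gamma$ a set of gates. The SRR factorization of $A_{\mathcal I,:}^T$ selects exactly the following columns from each copy:*

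- *$C_{l+1}$ for every $l\in\Lambda$ with $l\le L$;*
- *the sink column, if the sink row is in $\mathcal I$;*
- *the first $j$ columns of $C_0$, where $j\in\{0,1,2\}$ counts how many of the conditions "the copy is waiting" and "its gate is in $\Gamma$" hold.*

*The selected set is regular.*

*Proof.* If $j=2$, then $0\notin\Lambda$, so $C_1$ is not listed. The listed set is therefore regular. We check that it satisfies the hypotheses of Lemma 2.1 with $\lambda=0.99$.

Apart from zero columns, the decoy part of $A_{\mathcal I,:}$ is a direct sum of blocks of three kinds. For the decoys it suffices to check each block.

The first kind is $d_l(G\ \ \gamma I)$ with $1\le l<L$. The listed columns are orthogonal and have norm $\gamma d_l>\tau$. The other two columns are shorter by a factor below $0.99$.

The second kind consists of one or both rows of
$$\begin{pmatrix}\frac34d_L&\frac34d_L&d_L&0\\0&0&1&1.1\end{pmatrix}.$$
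With both rows, the last two columns are listed. Each is at distance at least $d_L>\tau$ from the span of the other, and the unlisted columns have norm $\frac34d_L$. With one row, the largest entry is listed, and the other entries are at most $1/1.1$ times as large.

The third kind consists of one or both rows of the first matrix below, or of the second matrix with or without its first row:
$$\begin{pmatrix}4\theta&2\theta\\0.1&0\end{pmatrix},\qquad\begin{pmatrix}4\theta&2\theta&0&0\\0.075&0.075&1&0\\0.06&-0.06&0&1\end{pmatrix}.$$
In each case the listed columns form a basis, and each is at distance at least $\theta>\tau$ from the span of the others. An unlisted column has coefficients of $1$-norm below $0.7$ in this basis. The largest case is the second column of the full second matrix, with coefficients $(0.5,\,0.0375,\,-0.09)$. If the gate row is present, its coordinate vector has coefficients of $1$-norm at most $1/(2\theta)$.

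The last bound shows that pure columns satisfy (2.1) with constant $1/2$. A mixed column is an average of pure columns plus $\theta^2$ times a decoy, so it satisfies (2.1) with constant $1/2+\theta^2$. ∎

We can now state the main result.

**Theorem 3.3.** *For every stepsize $b\ge1$, there are constants $\mu_b,\tau_b>0$ with the following property. For each $0<\tau\le\tau_b$, there are an integer $r=O(b^2\log^2(1/\tau))$ and arbitrarily large $m\times n$ matrices $A$ with*
$$m\le n\le10m,\qquad\operatorname{rank}A=r,\qquad\mu(A)\le\mu_b,\qquad\|A\|_{\max}=1.1,$$
*for which both statements below hold for every $S$.*

1. *Run HAN-B with the SRR factorization of Section 2.1, tolerance $\tau$, and any $c\ge1$. With probability at least $1-Sr/n$, every output $\tilde A$ obtained from at most $S$ samples, in any of the three forms, satisfies*
$$\|A-\tilde A\|_2\ge\tfrac12\|A\|_2.$$
2. *Formula (1.1) with $S$ independent uniform rows and columns is exact with probability at least $1-3re^{-S/(10r)}$.*

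*Proof.* Take the lift of (3.1), with $\tau_b=\theta^2$ and $\mu_b=20/\theta^4$. Its rank is at most $2b^2(2L+5)^2$. Lemma 2.2 gives the coherence bound and statement 2.

The empty set is regular. By Lemmas 3.1 and 3.2, as long as no decoy has been sampled, $\mathcal J$ is regular and $\mathcal I$ contains at most $b<M$ gates. Take a pure column of a copy whose gate is not in $\mathcal I$. It vanishes on $\mathcal I$, so every matrix $XA_{\mathcal I,:}$ is zero in that column. The error there has norm $\theta\sqrt\nu$. Items 3 and 4 of Lemma 2.2 finish the proof. ∎

After $\lfloor n/(2r)\rfloor$ samples, HAN-B has therefore still failed with probability at least $1/2$. The failure is not confined to a few columns. At every step, the approximation is zero on all but a fraction $b/M$ of the pure columns, and the pure columns make up at least four fifths of $A$.

### 3.3. Pivoting without truncation

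The tolerance was needed only to remove pairs at the end of the chain. Without truncation, a longer chain serves the same purpose.

**Theorem 3.4.** *Let $b\ge1$, $0<\delta\le0.1$, and $S\ge1$. There are matrices $A$ and $A_0$ with $\|A\|_{\max}=1$ and*
$$\operatorname{rank}A_0=O(b^2\log^2(1/\delta)),\qquad\mu(A_0)\le2\mu_b,$$
$$\|A-A_0\|_{\max}\le\delta,\qquad\|A-A_0\|_2\le\delta\|A\|_2,$$
*such that the following holds. Run HAN-B on $A$ with the SRR factorization of Section 2.1, $\tau=0$, and any $c\ge1$. With probability at least $0.99$, every output obtained from at most $S$ samples has relative $2$-norm error at least $1/2$. The rank of $A_0$ does not depend on $S$.*

*Proof.* Put $\gamma=0.98$, let $L_0$ be the least integer with $\gamma^{L_0-1}\le\delta$, and take $L>\max\{S,L_0\}$. Remove the last two rows and columns of (3.1), and call the result $B'$. Let $B_0$ be its leading submatrix ending with $R_{L_0}$ and $C_{L_0}$.

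Choose $K$, $M$, and $H$ as for the lift of $B_0$. Form $A$ from $B'$ as in Section 2.2, with two changes. Only decoys in $C_0,\dots,C_{L_0}$ receive a mixed column, and only the rows of $B_0$ are repeated.

Lemmas 3.1 and 3.2 do not depend on which decoys have mixed columns or on how often rows are repeated. Their proofs use a lower bound on $\tau$ only when $L$ or $L+1$ belongs to some $\Lambda$. Until then they apply to $A$ with $\tau=0$. After step $i$, all elements of the sets $\Lambda$ are less than $i$. Thus, if none of the first $S$ samples is a decoy, each output is zero on some pure column and its repetitions. Its error is then at least $\theta\nu\sqrt{8K}$.

Let $A_0$ be obtained by setting the unrepeated rows to zero. This changes entries by at most $d_{L_0}\le\delta$. The matrix $A_0$ is the lift of $B_0$, bordered by zero rows and columns whose number does not depend on $\nu$.

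Now let $\nu\to\infty$ with everything else fixed. Then $\|A-A_0\|_2=O(\sqrt\nu)$, while $\theta\nu\sqrt{8K}\le\|A_0\|_2\le4\theta\nu\sqrt K$ by (2.3). The relative error is therefore at least $1/\sqrt2-o(1)$. The coherence of $A_0$ is at most $(1+o(1))\mu_b$, and the probability of sampling a decoy tends to zero. ∎

### 3.4. Stagnation of the aggressive subset update

HAN-A never removes a column from $\mathcal J$, so it needs a different example. Let
$$0<\tau\le0.1,\qquad L=1+\lceil\log_{3/2}(3/\tau)\rceil,\qquad\theta=\frac12,\qquad\eta=\frac1{5b^2L}.$$
Then $L\ge10$ and $\tau\sqrt L<1/2$. Let $A$ be the lift of the $L\times L$ matrix
$$B=\begin{pmatrix}1&-\frac12&-\frac12&\cdots&-\frac12\\-1&\frac32&&&\\&-1&\frac32&&\\&&\ddots&\ddots&\\&&&-1&\frac32\end{pmatrix}.\tag{3.6}$$
The sum of its first $k$ rows is
$$(0,\dots,0,1,-\tfrac12,\dots,-\tfrac12),\tag{3.7}$$
with the $1$ in position $k$. So $B$ is nonsingular. Also $\eta\|B\|_2\le2\eta\sqrt L\le1$, as the lift requires.

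However, $B$ is nearly singular. With $t_1=1$ and $t_i=1-(2/3)^{L+1-i}$ for $2\le i\le L$, direct multiplication gives
$$t^TB=(2/3)^{L-1}e_1^T,\qquad\|t^TB\|_2\le\tau/3,\qquad\tfrac13\le t_i\le1.\tag{3.8}$$

The next lemma shows that HAN-A collects the columns of $B$ in order and never keeps a sample.

**Lemma 3.5.** *As long as no decoy has been sampled, $\mathcal J$ consists of the first $k$ decoys of each copy, where $k$ depends on the copy and the step. The first $k$ rows of that copy are zero in $\Delta$. If the next samples contain no decoy, the next row pivoting selects no row of the copy beyond row $k+1$.*

*Proof.* The first two assertions hold initially with $k=0$. Assume they hold before a step in which no decoy is sampled, and use the notation (2.4).

For the copy with gate $g$, form a combination $f_g$ of its rows $v_i$. If $k<L$, take the sum of the first $k+1$ rows. If $k=L$, use the weights $t_i$. By (3.7) and (3.8),
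$$f_g=(x,\ \theta h_g+\theta\eta y),\qquad\|x\|_2\le\tau/3,\qquad\|y\|_2\le\sqrt b.$$

Fix a set $Q$ with $D=\max_i\rho(v_i,Q)>\tau$, and put $\omega=\max_{\|z\|_2=1}\rho((0,z),Q)$. Since $\rho(f_g,Q)\le LD$, Lemma 2.3 gives
$$\theta\omega b^{-3/2}\le\max_g\rho\big((0,\theta h_g),Q\big)\le LD+\tau/3+\theta\eta\sqrt b\,\omega.$$
Hence $\theta\omega\le2b^{3/2}LD$. A row beyond row $k+1$ has the form $(0,\theta\eta y_i)$ with $\|y_i\|_2\le\frac32\sqrt b$. Its distance is at most $3b^2L\eta D=0.6D$. By (P), it is never selected.

Each nonzero row of $Z$ is therefore row $k+1$ of some copy. The sum of the first $k+1$ rows of that copy in $A$ vanishes on $\mathcal J$, so it equals the sum of the same rows in $\Delta$. The first $k$ of these rows of $\Delta$ are zero. Thus the row of $Z$ is this sum, and its decoy part is given by (3.7) with $k+1$ in place of $k$.

It follows that the next decoys of these copies give distinct coordinate vectors in $Z$. Every other column of $Z$ is a combination of them with coefficients of $1$-norm at most $\max\{1/2,\theta(1+\eta)\}<1$. By Lemma 2.1, exactly these decoys are selected. The update (2.2) annihilates the corresponding rows and preserves the zero rows, which completes the induction. ∎

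A copy that is not touched by the current samples is now badly approximated, whether or not its skeleton is complete.

**Theorem 3.6.** *For every $b\ge1$ and $0<\tau\le0.1$, there are an integer $r=O(b^2\log^2(1/\tau))$ and arbitrarily large $m\times n$ matrices $A$ with*
$$m\le n\le10m,\qquad\operatorname{rank}A=r,\qquad\mu(A)\le2000\,b^2r,\qquad\|A\|_{\max}=1.5,$$
*for which the following holds for every $S$. Run HAN-A with the SRR factorization of Section 2.1, tolerance $\tau$, and any $c\ge1$. With probability at least $1-Sr/n$, every output obtained from at most $S$ samples satisfies*
$$\|A-UA_{\mathcal I,:}\|_2\ge\tfrac12\|A\|_2.$$
*Statement 2 of Theorem 3.3 also holds for these matrices.*

*Proof.* The lift of (3.6) has $b^2L^2\le r\le2b^2L^2$. By Lemma 2.2, its coherence is at most $2000b^4L^2\le2000b^2r$, and the assertion about (1.1) holds.

Consider a step up to which no decoy has been sampled. Each current sample is nonzero in at most $b+1$ copies. Since $M\ge b^2L>b(b+1)$, there is a copy on which all the current samples vanish. In $A_{:,\widetilde{\mathcal J}}$, its rows are orthogonal to all other rows. They are therefore approximated using only the selected rows of the same copy.

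Let $k$ be the number of its decoys in $\mathcal J$ at the start of the step. Let $\varepsilon_i$ be the error in its $i$th row and its pure column. By Lemma 2.2, it suffices to show that $\|\varepsilon\|_2\ge\theta/\sqrt2$.

First suppose $k<L$. The first $k+1$ rows of the copy sum to zero in $A_{:,\widetilde{\mathcal J}}$, and hence in $U$. Therefore
$$\varepsilon_1+\dots+\varepsilon_{k+1}=\theta.$$
For $k\ge2$, the submatrix $B_{2:k,2:k}$ has all singular values at least $1/2$. Each row of the copy is within $\tau$ of the span of its selected rows, and $\tau\sqrt L<1/2$. So at least $k-1$ rows of the copy are selected. This also holds trivially for $k\le1$. The selected rows are among the first $k+1$ and have $\varepsilon_i=0$. At most two terms of the sum are thus nonzero, which gives the required bound.

Now suppose $k=L$. By (3.8), each row of the copy is within $\tau$ of the span of the others. By (P), some row $i$ is not selected. Its residual on the decoys is $a^TB$ for a vector $a$ with
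$$a_i=1,\qquad\|a^TB\|_2\le\tau,\qquad\varepsilon_i=\theta a_1.$$
With $a_{L+1}=0$, the columns $j\ge2$ give
$$\tfrac32|a_j|\le|a_{j+1}|+\tfrac12|a_1|+\tau.$$
Downward induction yields $|a_j|\le|a_1|+2\tau$ for all $j$. Hence $|\varepsilon_i|\ge\theta(1-2\tau)\ge0.8\,\theta$. ∎

Unlike Theorem 3.3, this result depends on the output form. If every copy reaches $k=L$, then $A_{:,\mathcal J}V^T=A$ in exact arithmetic, although the skeleton is numerically rank deficient by (3.8).

## 4. Conclusions

We have constructed incoherent low-rank matrices on which HAN-B, and HAN-A with its prescribed output, need $\Omega(n/r)$ samples when they use the pivoting of Section 2.1. The plain Nyström method needs only $O(r\log r)$ samples on the same matrices. Consequently, no sample bound for these two schemes that is independent of $n$, or sublinear in $n$, can follow from low rank, incoherence, and the strong rank-revealing property of the individual factorizations alone.

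Both failures involve discarding the random samples. If all samples are kept for row pivoting, Lemma 2.2 gives entrywise error at most $\sqrt\mu\,\tau$ on the lifted matrices after $O(r\log r)$ samples, with high probability.

The results are worst-case statements and do not conflict with the experiments in [13]. The constants $\mu_b$ and $1/\tau_b$ are large and have not been optimized. We have not treated the third scheme HAN-U, relative truncation tolerances, LU-based pivoting, or factorizations started from the previous pivots. It remains open whether the repeated loss of volume in Section 3.1 can cause stagnation for a standard kernel in a fixed dimension.
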